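\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}

\title{FD-CLIP: A Federated-Decentralized-Learning Method with\\
Optimal Gradient Complexity at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning lets institutions train a common model without pooling their records. For smooth nonconvex finite sums, gradient tracking with variance reduction converges at rate $O(1/T)$ in expectation, and the optimal cost of that guarantee is known. This paper determines the cost when training may fail with probability at most $\delta$, for every $\delta\le1/16$. Let $N$ be the total number of samples and let $K=L\Delta/\epsilon^2$. We show that
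\[
\Theta\Big(N+\min\Big\{NK,\ \sqrt N K+(NK)^{2/3}\log^{1/3}(1/\delta)\Big\}\Big)
\]
sample gradients are necessary and sufficient to reach gradient norm $\epsilon$. The upper bound is attained by a clipped gradient-tracking method whose bound on communication rounds does not depend on $\delta$. The lower bound holds for all randomized algorithms, even if communication is free and every sample loss is smooth. Thus, between the randomized and the deterministic complexity, the best failure probability with $Q$ gradients is $\exp(-\Theta(Q^3/(NK)^2))$. One algorithm that never returns a wrong answer attains this whole tail.
\end{abstract}

\section{Introduction}

Hospitals often need to fit one model to records that must stay where they were collected. Bi et al.~\cite{bi} studied this problem for doctor recommendation. Their training method combines gradient tracking with the SPIDER estimator~\cite{spider} on a network of $m$ workers with $n$ samples each. Their main theorem bounds the expected squared gradient plus consensus error, averaged over $T$ iterations, by $O(1/T)$. The permitted step size shrinks with $m$ and with the spectral gap $1-\lambda$.

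The guarantee in expectation is now well understood. Write $N=mn$ and $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target gradient norm. D-GET~\cite{dget}, GT-SARAH~\cite{gtsarah} and DESTRESS~\cite{destress} successively reduced the number of sample gradients to the centralized value $O(N+\sqrt NK)$ of SPIDER and PAGE~\cite{page}. DEAREST~\cite{dearest} reaches it with $O(K/\sqrt{1-\lambda})$ communication rounds, which matches the round lower bound on worst-case networks~\cite{lu}. Its revision~\cite{dearestplus} separates the smoothness of the objective from that of the samples. Peng, Tang and Jia~\cite{peng} recently proved that $\Omega(N+\sqrt NK)$ gradients are needed at constant failure probability, even when every sample loss is smooth.

However, these results do not determine the cost of a reliable run. Independent repetition multiplies both computation and communication by $\log(1/\delta)$. Centralized high-probability analyses~\cite{spider,ssrgd,zhong} also multiply the leading term by logarithmic factors. At the other extreme, deterministic algorithms need $\Omega(NK)$ gradients~\cite{ekz}. To our knowledge, no matching bounds were known between constant and zero failure probability, even on one machine.

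This paper makes the following contributions.
\begin{itemize}
\item We propose FD-CLIP, which uses step size $1/L$ on every network. It attains the $O(1/T)$ rate except with a probability that is exponentially small in $T$ (Theorem~\ref{thm:upper}).
\item Confidence $1-\delta$ costs only an additive $(NK)^{2/3}\log^{1/3}(1/\delta)$ gradients and does not increase the bound on rounds. A restarted version is always correct and meets the gradient bound for all $\delta$ at once (Corollary~\ref{cor}).
\item We prove a lower bound that matches up to a universal constant, for all randomized algorithms and under individual smoothness (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Reliable Training Using Decentralized Data}

Worker $i$ holds differentiable, possibly nonconvex losses $f_{i1},\dots,f_{in}:\R^p\to\R$. All workers start from a point $x^0$, and the objective is
\[
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1n\sum_{j=1}^n f_{ij}(x).
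\]
Training has to cope with the locality of the data and with the randomness of sampling.

\subsection{Data Locality}

The workers are the vertices of a connected undirected graph of diameter $D$. In one \emph{round}, each worker may send a vector to each neighbor. A symmetric doubly stochastic matrix $W$ is given, with $W_{ii'}=0$ for distinct nonadjacent workers. We assume $\lambda=\|W-\frac1m\mathbf1\mathbf1^\top\|<1$. No similarity between the local datasets is assumed.

For a family $x=(x_1,\dots,x_m)$ of local vectors, we write $\bar x=\frac1m\sum_ix_i$ and $\|x\|_m^2=\frac1m\sum_i\|x_i\|^2$. The consensus error is $\|x-\bar x\|_m^2$. As in~\cite{bi}, the family is \emph{$\epsilon^2$-stationary} if
\begin{equation}\label{eq:stat}
\|\nabla f(\bar x)\|^2+\|x-\bar x\|_m^2\le\epsilon^2 .
\end{equation}

\subsection{Failure Probability}

One \emph{call} evaluates a single loss $f_{ij}$ and its gradient at one point. Our algorithm uses only the gradient.

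\begin{definition}
\textbf{Reliable Training.} An algorithm solves an instance with budget $Q$ and confidence $1-\delta$ if, with probability at least $1-\delta$, it makes at most $Q$ calls in total and returns local models satisfying~\eqref{eq:stat}.
\end{definition}

\section{Federated Decentralized Learning with Clipping}

FD-CLIP keeps the consensus update, periodic full gradient and gradient tracking of~\cite{bi}. It changes the mixing, clips the steps and the sampled differences, and selects its output.

\subsection{Accelerated Mixing}

We use Chebyshev acceleration~\cite{scaman}. Given $\theta\in(0,1/2]$, let $R=\lceil\log_2(2/\theta)/\sqrt{1-\lambda}\rceil$. Put $P=C_R(W/\lambda)/C_R(1/\lambda)$, where $C_R$ is the Chebyshev polynomial of degree $R$. If $\lambda=0$, put $P=W$. Applying $P$ takes at most $R$ rounds and preserves averages. Since $C_R(1/\lambda)\ge\frac12(1+\sqrt{1-\lambda})^R\ge1/\theta$, we have
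\begin{equation}\label{eq:mix}
\|Px-\bar x\|_m\le\theta\|x-\bar x\|_m .
\end{equation}
Exact averages are needed only before and after the main loop. Any $k$ of them can be computed and broadcast in $O(k+D)$ rounds by pipelining on a breadth-first spanning tree.

\subsection{Clipped Gradient Estimator}

Let $\clip_a(h)$ be the projection of $h$ onto the ball of radius $a$ about the origin. Time is divided into \emph{epochs} $\{kq,\dots,kq+q-1\}$, each of which begins with full local gradients. At any other iteration $t$, worker $i$ has $b=\lceil n/q\rceil$ \emph{slots}. Each slot independently contains the index $j$ with probability $1/(qb)$, for each $j\in[n]$, and is otherwise empty. The resulting multiset $S_{i,t}$ contains each index $1/q$ times on average.

These devices have precedents. Steps of bounded length appear in SPIDER~\cite{spider}. Clipping is a standard route to concentration~\cite{catoni,cutkosky} and has been applied to gradient differences~\cite{gorbunov}. Choosing the output from a short list follows~\cite{ghadimi}.

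The gain comes from not requiring every epoch to be accurate. With clipped steps, the damage done by an epoch is at most linear in its estimation error, so only the sum of the errors matters. For $\kappa=1$ in the assumption below, each of the $T/q$ epochs then contributes $N/q^2$ to the exponent of the failure probability.

\subsection{Algorithm and Convergence}

\begin{assum}\label{as}
There are $\Delta,L>0$ and $\bar\kappa\ge\kappa\ge1$ such that:
\begin{enumerate}
\item[(1)] $f(x^0)-\inf f\le\Delta$, and $\nabla f$ is $L$-Lipschitz;
\item[(2)] for all $x,x'$, the quantities $V_i=\frac1n\sum_j\|\nabla f_{ij}(x)-\nabla f_{ij}(x')\|^2$ satisfy
\[
\frac1m\sum_iV_i\le\kappa^2L^2\|x-x'\|^2,\qquad \max_iV_i\le\bar\kappa^2L^2\|x-x'\|^2 .
\]
\end{enumerate}
\end{assum}

The second inequality in (2) follows from the first with $\bar\kappa=\sqrt m\,\kappa$, and $\bar\kappa$ affects only the number of rounds. The setting of~\cite{bi} is $\kappa=\bar\kappa=1$. That paper states smoothness only for the $f_i$, but its proof uses (2) when it invokes Lemma~1 of~\cite{spider}.

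Given $T$ and a divisor $q$ of $T$, we set
\[
\sigma=\frac1{10}\sqrt{\frac{L\Delta}{T}},\qquad \tau=\kappa^2q\sigma,\qquad
\rho=\sqrt{1+q/n},\qquad \theta=\frac1{2\bar\kappa\rho}.
\]

\begin{algorithm}[ht]
\caption{FD-CLIP}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_{i,0}=x^0$, $g_{i,0}=\nabla f_i(x^0)$ and $y_{i,0}=\bar g_0$ for all $i$.
\FOR{$t=1,\dots,T-1$, at every worker $i$}
\STATE $x_{i,t}=\sum_{i'}P_{ii'}\big(x_{i',t-1}-\frac1L\clip_\sigma(y_{i',t-1})\big)$.
\IF{$q$ divides $t$}
\STATE $g_{i,t}=\nabla f_i(x_{i,t})$.
\ELSE
\STATE $g_{i,t}=g_{i,t-1}+\frac qn\sum_{j\in S_{i,t}}\clip_\tau\big(\nabla f_{ij}(x_{i,t})-\nabla f_{ij}(x_{i,t-1})\big)$.
\ENDIF
\STATE $y_{i,t}=\sum_{i'}P_{ii'}(y_{i',t-1}+g_{i',t}-g_{i',t-1})$.
\ENDFOR
\STATE Compute all $\bar y_t$. In each epoch $k$, let $t_k$ minimize $\|\bar y_t\|$.
\STATE Compute all $\bar x_{t_k}$ and $\nabla f(\bar x_{t_k})$. Every worker returns the candidate $\hat x=\bar x_{t_k}$ of smallest gradient norm.
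\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence of FD-CLIP]\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} uses $O(RT+D)$ rounds, and $\|x_t-\bar x_t\|_m^2\le\Delta/(100LT)$ holds surely for every $t$. If $q\le\sqrt N/\kappa$ and $s\ge1$, then with probability at least
\[
1-2\exp\Big(-\frac{sNT}{\kappa^2q^3}\Big)
\]
it makes at most $42sNT/q$ calls and
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar x_t)\|\le17s\sqrt{\frac{L\Delta}T},
\qquad
\|\nabla f(\hat x)\|^2\le\frac{441s^2L\Delta}{T}.
\]
If $q=1$, these conclusions hold surely with $s=1$, for any $\kappa$.
\end{thm}

The returned models have zero consensus error. Since $NT/(\kappa^2q^3)\ge1$, integration over $s$ also gives $\E\|\nabla f(\hat x)\|^2=O(L\Delta/T)$ with a universal constant. Because the steps are clipped, the time average above concerns gradient norms; the squared criterion~\eqref{eq:stat} is guaranteed for the output.

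To state the complexity, put $K=L\Delta/\epsilon^2$, $\ell=\ln(1/\delta)$ and
\begin{equation}\label{eq:Q}
Q^*(\delta)=N+\min\Big\{NK,\ \kappa\sqrt NK+(\kappa NK)^{2/3}\ell^{1/3}\Big\}.
\end{equation}

\begin{cor}\label{cor}
Let Assumption~\ref{as} hold and let $K\ge1$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1/2]$, criterion~\eqref{eq:stat} can be met with probability at least $1-\delta$ while surely using at most
\[
O(Q^*(\delta))\ \text{calls}\qquad\text{and}\qquad
O\Big(\frac{K\log(2\bar\kappa+m/n)}{\sqrt{1-\lambda}}+D\Big)\ \text{rounds}.
\]
\item[(b)] There is one algorithm, independent of $\delta$, whose output always satisfies~\eqref{eq:stat}. For every $\delta\in(0,1/2]$ it makes $O(Q^*(\delta))$ calls with probability at least $1-\delta$. It never makes more than $O(NK)$ calls, and its expected number of rounds obeys the bound in (a).
\end{enumerate}
\end{cor}

\subsection{Optimality}

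\begin{thm}[Matching Lower Bound]\label{thm:lower}
There are universal constants $c,K_0>0$ with the following property. Let $m,n\ge1$, $\kappa\ge1$, $K\ge K_0$ and $0<\delta\le1/16$. Suppose that a randomized algorithm, with unlimited communication, solves with budget $Q$ and confidence $1-\delta$ every instance, in every dimension, that satisfies Assumption~\ref{as}(1) and in which each $\nabla f_{ij}$ is $\kappa L$-Lipschitz. Then $Q\ge c\,Q^*(\delta)$.
\end{thm}

These instances satisfy Assumption~\ref{as} with $\bar\kappa=\kappa$. Hence~\eqref{eq:Q} is the minimax number of calls on every connected network, under individual as well as mean-squared smoothness.

The construction uses gated chains in the manner of Carmon et al.~\cite{carmon}, and it stores the signal in slightly biased tables, an idea of Peng et al.~\cite{peng}. Their stages hide high-dimensional directions. Ours hide one bit each, namely the next turn of a path in a public binary tree. Consequently, concealing a stage from a constant fraction of the samples has a small cost in likelihood. This is what yields the dependence on $\delta$.

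\section{Case Study}

We compare guarantees in the setting of~\cite{bi}, where $\kappa=\bar\kappa=1$. We take $n\ge m$, as in their study with six regions. The comparisons are analytical.

\subsection{Comparisons with Other Decentralized Methods}

Table~\ref{tab} lists the bounds. The theorem of~\cite{bi} requires a step size of at most $\min\{(1-\lambda)^2/3,\sqrt{(1-\lambda)/(72mL^2)}\}$, so the stronger benchmark is DEAREST. FD-CLIP has the same order of cost as DEAREST whenever
\[
\ell\le\max\{K/\sqrt N,\ N/K^2\}.
\]
Thus an exponentially small failure probability can be had at the price of the guarantee in expectation.

\begin{table}[ht]
\centering
\caption{Orders of cost for $\kappa=\bar\kappa=1$, $n\ge m$ and $1\le\ell\le NK$. Additive rounds for initialization and output are omitted.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Guarantee & Calls & Rounds\\
\midrule
DEAREST~\cite{dearest} & expectation & $N+\sqrt NK$ & $K/\sqrt{1-\lambda}$\\
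DEAREST, repeated & $1-\delta$ & $(N+\sqrt NK)\ell$ & $K\ell/\sqrt{1-\lambda}$\\
Full gradients & sure & $NK$ & $K/\sqrt{1-\lambda}$\\
\textbf{FD-CLIP} & $1-\delta$ & $N+\sqrt NK+(NK)^{2/3}\ell^{1/3}$ & $K/\sqrt{1-\lambda}$\\
\textbf{Lower bound} & $1-\delta$ & $N+\sqrt NK+(NK)^{2/3}\ell^{1/3}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparisons with Repeated Training and Full-Gradient Training}

One could also ask every epoch to be accurate and take a union bound. For our estimator this gives order $N+K\sqrt{N(\ell+\log K)}$ calls. The improvement over all three alternatives can be polynomial. For $K=\ell=\sqrt N$, repetition and full gradients cost $N^{3/2}$, the union bound gives $N^{5/4}$, and the optimal cost is $N^{7/6}$. Full gradients become optimal exactly when $\ell$ reaches order $NK$, unless $N$ or $K$ is bounded.

\section{Conclusion}

We determined the gradient complexity of decentralized nonconvex finite-sum optimization at every confidence level, up to a universal constant. For a budget $Q$ between a large multiple of $N+\kappa\sqrt NK$ and a small multiple of $NK$, the optimal failure probability is $\exp(-\Theta(Q^3/(\kappa NK)^2))$. Two matters are left open. Our round bound has a logarithmic factor when $m\gg n$ or $\bar\kappa\gg1$, and the selection of the output requires the workers to store their iterates.

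\appendix

\section{Supporting Lemmas}

For Algorithm~\ref{alg}, define $x_T$ by line~3 as well, and write
\[
h_{ij,t}=\nabla f_{ij}(x_{i,t})-\nabla f_{ij}(x_{i,t-1}),\quad
\hat h_{ij,t}=\clip_\tau(h_{ij,t}),\quad J=\frac Tq,\quad \beta=\frac N{\kappa^2q^2}.
\]

\begin{lem}[Bounded Movement]\label{lem:sure}
Surely, $\bar y_t=\bar g_t$, $\|\bar x_t-\bar x_{t-1}\|\le\sigma/L$ and $\|x_t-\bar x_t\|_m\le\sigma/(\bar\kappa L)$. Moreover,
\begin{equation}\label{eq:h}
\frac1N\sum_{i,j}\|\nabla f_{ij}(x_{i,t})-\nabla f_{ij}(\bar x_t)\|^2\le\sigma^2,
\qquad
\frac1N\sum_{i,j}\|h_{ij,t}\|^2\le9\kappa^2\sigma^2 .
\end{equation}
\end{lem}

\begin{proof}
The first two claims hold because $P$ preserves averages. By~\eqref{eq:mix},
\[
\|x_t-\bar x_t\|_m\le\theta\big(\|x_{t-1}-\bar x_{t-1}\|_m+\sigma/L\big).
\]
Induction gives $\|x_t-\bar x_t\|_m\le2\theta\sigma/L\le\sigma/(\bar\kappa L)$. The bound on $\max_iV_i$ now gives the first part of~\eqref{eq:h}. For the second, pass from $x_{i,t-1}$ to $x_{i,t}$ through $\bar x_{t-1}$ and $\bar x_t$. The triangle inequality bounds the root mean square of $h_{ij,t}$ by $\sigma+\kappa\sigma+\sigma\le3\kappa\sigma$.
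\end{proof}

The next lemma is a simple form of an inequality of Pinelis~\cite{pinelis}.

\begin{lem}[Vector Martingales]\label{lem:mart}
Let $(U_k)$ be a finite martingale in $\R^p$ with $U_0=0$. Suppose its increments have norm at most $1$ and their conditional second moments surely sum to at most $v$. Then $\E\exp(\frac12\max_k\|U_k\|)\le2\exp(\frac12+\frac34v)$.
\end{lem}

\begin{proof}
The function $\psi(u)=\sqrt{1+\|u\|^2}$ and its gradient are $1$-Lipschitz. Let $v_k$ be the conditional second moment of the $k$th increment, and put $\zeta=\psi(U_k)-\psi(U_{k-1})$. Then $|\zeta|\le1$ and, conditionally on the past, $\E\zeta\le v_k/2$ and $\E\zeta^2\le v_k$. Since $e^\zeta\le1+\zeta+\zeta^2$, the process $\exp(\psi(U_k)-\frac32\sum_{k'\le k}v_{k'})$ is a supermartingale starting at $e$. The maximal inequality gives
\[
\Pr\big(\max_k\|U_k\|\ge1+\tfrac32v+a\big)\le e^{-a}\qquad(a\ge0).
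\]
Integrating proves the claim.
\end{proof}

\begin{lem}[Accumulated Sampling Error]\label{lem:error}
Let $e_k$ be the maximum of $\|\bar y_t-\nabla f(\bar x_t)\|$ over epoch $k$. If $\beta\ge1$ and $s\ge1$, then with probability at least $1-2e^{-sJ\beta}$,
\begin{equation}\label{eq:good}
\frac1J\sum_ke_k\le20s\sigma,
\qquad
\sum_{t:\,q\nmid t}\sum_i\sum_{j\in S_{i,t}}\Big(1+\frac{\|\hat h_{ij,t}\|^2}{\kappa^2\sigma^2}\Big)\le20sNJ .
\end{equation}
For $q=1$, both inequalities hold surely, for any $\beta$.
\end{lem}

\begin{proof}
Put $\varepsilon_t=\bar g_t-\frac1m\sum_i\nabla f_i(x_{i,t})$. It vanishes at the start of each epoch, and Lemma~\ref{lem:sure} gives $\|\bar y_t-\nabla f(\bar x_t)\|\le\|\varepsilon_t\|+\sigma$. This settles $q=1$. Within an epoch,
\[
\varepsilon_t-\varepsilon_{t-1}
=\Big[\frac qN\sum_i\sum_{j\in S_{i,t}}\hat h_{ij,t}-\frac1N\sum_{i,j}\hat h_{ij,t}\Big]
+\frac1N\sum_{i,j}(\hat h_{ij,t}-h_{ij,t}).
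\]
We have $\|\hat h-h\|=(\|h\|-\tau)_+\le\|h\|^2/(4\tau)$. By~\eqref{eq:h}, the last term therefore contributes at most $9\sigma/4$ over an epoch.

The vectors $h_{ij,t}$ are determined before the slots of iteration $t$ are drawn. Reveal the slots one at a time. The bracket is then a sum of martingale increments, one per slot, each of norm at most $2q\tau/N=2\sigma/\beta$. Their conditional second moments sum, over an epoch, to at most
\[
\sum_t\frac q{N^2}\sum_{i,j}\|\hat h_{ij,t}\|^2\le\frac{9\kappa^2q^2\sigma^2}N=\frac{9\sigma^2}\beta .
\]
Let $M_k$ be the largest norm of this martingale in epoch $k$. Scale it by $\beta/(2\sigma)$ and apply Lemma~\ref{lem:mart} with $v=9\beta/4$. Conditionally on earlier epochs,
\[
\E\exp\big(\beta M_k/(4\sigma)\big)\le2\exp\big(\tfrac12+\tfrac{27}{16}\beta\big)\le e^{3\beta}.
\]
Multiplying over the epochs and using Markov's inequality gives
\[
\Pr\Big(\sum_kM_k>16sJ\sigma\Big)\le e^{(3-4s)J\beta}\le e^{-sJ\beta}.
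\]
Since $e_k\le M_k+13\sigma/4$, the first inequality follows.

For the second, let $Z$ be the contribution of one slot, which is zero if the slot is empty. Then $0\le Z\le B:=2\kappa^2q^2$. By~\eqref{eq:h}, the conditional means of all contributions sum to at most $10NJ$. Using $e^{Z/B}\le1+(e-1)Z/B$ slot by slot, we obtain
\[
\Pr\Big(\sum Z>20sNJ\Big)\le\exp\Big(-\frac{(20s-10(e-1))NJ}B\Big)\le e^{-sJ\beta}.\qedhere
\]
\end{proof}

The remaining lemmas serve the lower bound. For a law $\Pi$ on $\{0,1\}^N$, let $\Pi^k$ be the law of its first $k$ symbols. Let $\Pi_r$ be uniform on the strings with exactly $\lfloor N/2\rfloor+r$ ones.

\begin{lem}[Weak Bias]\label{lem:bias}
For integers $1\le r\le N/8$ and $0\le k\le N/4$,
\[
\KL(\Pi_0^k\,\|\,\Pi_r^k)\le17kr^2/N^2,\qquad \TV(\Pi_0^k,\Pi_r^k)\le3r\sqrt k/N .
\]
\end{lem}

\begin{proof}
Fix a prefix of length $j<k$. Let $a$ and $a'$ be the probabilities that the next symbol is one under $\Pi_0$ and $\Pi_r$. Then $a'-a=r/(N-j)\le4r/(3N)$. Under $\Pi_r$, at least $N/4$ ones and $N/8$ zeros remain, so $a'\in[1/4,7/8]$. The divergence of the two Bernoulli laws is at most $(a'-a)^2/(a'(1-a'))\le17r^2/N^2$. Now apply the chain rule and Pinsker's inequality.
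\end{proof}

\begin{lem}[Agreement Coupling; see \cite{voll}]\label{lem:couple}
Any two laws $\Pi,\Pi'$ on $\{0,1\}^N$ have a coupling in which the length $A$ of the longest common prefix satisfies $\Pr(A<k)\le\TV(\Pi^k,\Pi'^k)$ for every $k\le N$.
\end{lem}

\begin{proof}
Process the prefixes in order of decreasing length. At a prefix $u$, pair as much as possible of the still unpaired masses of the two laws on extensions of $u$. After this step, the total mass paired within $u$ is $\min\{\Pi(u),\Pi'(u)\}$. All mass has been paired once the empty prefix is processed. Summing over the prefixes of length $k$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The main loop applies $P$ twice per iteration. The rest of the algorithm computes a constant number of batches of at most $T$ exact averages. This gives the round bound, and Lemma~\ref{lem:sure} gives the consensus bound.

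Since $J\beta=NT/(\kappa^2q^3)$, it suffices to prove the other conclusions on the event~\eqref{eq:good}. On that event at most $20sNJ$ slots are nonempty, and each costs two calls. The full gradients and the candidates cost $2NJ$ calls. The total is at most $42sNJ$.

\emph{Tracking error.} Put $G_t=\|g_t-g_{t-1}\|_m$. Since $|S_{i,t}|\le b$ and $qb/n\le\rho^2$, the Cauchy--Schwarz inequality and~\eqref{eq:good} give
\[
\sum_{q\nmid t}G_t^2\le\frac{q^2b}{mn^2}\,\kappa^2\sigma^2\cdot20sNJ\le20s\rho^2\kappa^2\sigma^2T .
\]
Hence $\sum_{q\nmid t}G_t\le\frac92s\rho\kappa\sigma T$. If $t>0$ and $q\mid t$, then $\|g_t-g_{t-q}\|_m\le3q\kappa\sigma$ by~\eqref{eq:h}, so
\[
G_t\le3q\kappa\sigma+\sum_{t-q<t'<t}G_{t'}.
\]
Altogether $\sum_{t=1}^{T-1}G_t\le12s\rho\kappa\sigma T$. The errors $d_t=\|y_t-\bar y_t\|_m$ satisfy $d_0=0$ and $d_t\le\theta(d_{t-1}+G_t)$. Therefore
\begin{equation}\label{eq:track}
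\sum_{t<T}d_t\le2\theta\sum_{t=1}^{T-1}G_t\le12s\sigma T .
\end{equation}

\emph{Descent.} We have $\langle y,\clip_\sigma y\rangle=\min\{\|y\|^2,\sigma\|y\|\}\ge\sigma\|y\|-\sigma^2/4$. Thus, for any vector $a$,
\[
\langle a,\clip_\sigma y\rangle\ge\sigma\|a\|-2\sigma\|y-a\|-\sigma^2/4 .
\]
Apply this with $a=\nabla f(\bar x_t)$ and $y=y_{i,t}$, and average over $i$. Smoothness of $f$ and $\|\bar x_{t+1}-\bar x_t\|\le\sigma/L$ give, for $t$ in epoch $k$,
\[
\|\nabla f(\bar x_t)\|\le\frac L\sigma\big(f(\bar x_t)-f(\bar x_{t+1})\big)+2(d_t+e_k)+\frac34\sigma .
\]
Sum over $t$, and use~\eqref{eq:good}, \eqref{eq:track} and $L\Delta/(\sigma T)=100\sigma$. This yields
\[
\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|\le100\sigma+64s\sigma+\tfrac34\sigma\le165s\sigma .
\]

\emph{Output.} By the choice of $t_k$, we have $\|\nabla f(\bar x_{t_k})\|\le\|\nabla f(\bar x_t)\|+2e_k$ for every $t$ in epoch $k$. Averaging over $t$ and $k$ gives
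\[
\|\nabla f(\hat x)\|\le165s\sigma+40s\sigma\le21s\sqrt{L\Delta/T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $T$ be the least power of two that is at least $441K$. The slots do not depend on the data. The workers can therefore draw them in advance and count the nonempty ones in $O(D)$ rounds. They abandon the run if the count exceeds $20NT/q$. This never happens on the event~\eqref{eq:good} with $s=1$, and it limits every run to $42NT/q$ calls.

(a) Let $q_\delta$ be the largest power of two not exceeding
\begin{equation}\label{eq:q}
\max\Big\{1,\ \min\Big\{T,\ \frac{\sqrt N}\kappa,\ \Big(\frac{NT}{\kappa^2\ln(2/\delta)}\Big)^{1/3}\Big\}\Big\}.
\end{equation}
The run with $q=q_\delta$ fails with probability at most $\delta$, and $NT/q_\delta=O(Q^*(\delta))$. Since $q\le\sqrt N$, we have $\rho^2\le1+\sqrt{m/n}$. This gives the stated number of rounds.

(b) Define $q_0$ as in~\eqref{eq:q}, omitting the third entry of the minimum. Perform independent runs with $q=q_0,q_0/2,\dots,1$. Stop as soon as $\|\nabla f(\hat x)\|\le\epsilon$, which every completed run checks exactly. The last run surely succeeds. For any $\delta$, the runs up to and including $q_\delta$ cost at most $84NT/q_\delta$ calls, and the procedure stops by then with probability at least $1-\delta$. Finally, run number $k=0,1,\dots$ fails with probability at most $2\exp(-8^k)$. The expected number of runs is thus bounded by a universal constant.
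\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Index the samples by $\alpha\in[N]$ and take $x^0=0$. We regard the algorithm as sequential and stop it after $Q$ calls. Its output is the average of the returned models, or $0$ if it has not returned. It \emph{fails} if the output has gradient norm above $\epsilon$. In Steps 1--5 we use random instances from a finite family, so it suffices to bound the failure probability for each fixed value of the algorithm's random seed.

Let $N_0=80\cdot2^{16}$. If $N<N_0$, then $Q^*(\delta)=O(K)$. In that case take all samples equal and use \cite[Theorem~2]{carmon}. It provides, for every randomized algorithm, a function with $L$-Lipschitz gradient and gap at most $\Delta$ on which, with probability at least $1/2$, the first $\Omega(K)$ query points all have gradient norm above $\epsilon$. From now on assume $N\ge N_0$.

\paragraph{Step 1: the term $N$.}
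Draw $\omega$ from $\Pi_0$ or $\Pi_1$ with equal probability, and for $x\in\R$ put
\[
f_\alpha(x)=\tfrac L2x^2-3\epsilon\big(N\omega_\alpha-\lfloor N/2\rfloor\big)x .
\]
Then $f'(x)$ is $Lx$ or $Lx-3\epsilon$, so no output is correct in both cases. The gap is at most $\Delta$ if $K\ge9/2$. By exchangeability, the distinct entries read by the algorithm are distributed as a prefix of $\omega$. If $Q\le N/4$, Lemma~\ref{lem:bias} shows that the two transcripts have total variation distance at most $1/2$. The algorithm then fails with probability at least $1/4>\delta$. Hence
\begin{equation}\label{eq:N}
Q>N/4 .
\end{equation}

\paragraph{Step 2: the tree of gates.}
Fix integers $H\ge2$ and $1\le r\le N/8$. The nodes at level $t\in[H]$ are the strings $v\in\{0,1\}^t$, and $v^-$ denotes the parent of $v$. Assign to them unit vectors $u_v\in\R^{12t}$ at mutual distances at least $1$. Such vectors exist: two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-3t/2}$, and $4^te^{-3t/2}<1$.

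Fix smooth functions $\chi$ and $\phi$ as follows. The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/16]$ and vanishes on $[1/4,\infty)$. The function $\phi$ satisfies $0\le\phi\le6$ and $0\le\phi'\le1$, with $\phi'=1$ on $[-2,2]$ and $\phi'=0$ outside $[-3,3]$.

In this appendix $x=(x_1,\dots,x_H)$ is a single point with blocks $x_t\in\R^{12t}$. For a node $v$ at level $t$, put
\[
B_v(x)=\chi\big(\|x_{t-1}-u_{v^-}\|^2\big)\,\phi\big(\langle u_v,x_t\rangle\big),
\]
where the first factor, the \emph{gate}, is $1$ if $t=1$. Say that $x$ \emph{probes} $v$ if $t=1$ or $\|x_{t-1}-u_{v^-}\|<1/2$. A point probes at most two nodes per level. If $x$ does not probe $v$, then $B_v$ and all its derivatives vanish at $x$.

Draw a uniform leaf $z\in\{0,1\}^H$, and let $z_t$ be its prefix of length $t$. Independently for each node $v$, draw a table $\omega_v\sim\Pi_r$ if $v\in\{z_1,\dots,z_H\}$, and $\omega_v\sim\Pi_0$ otherwise. Define
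\[
F_\alpha(x)=\frac12\|x\|^2-\sum_v\frac{N\omega_{v,\alpha}-\lfloor N/2\rfloor}{r}\,B_v(x).
\]
The coefficients average to one on the path and to zero elsewhere, so
\[
F(x):=\frac1N\sum_\alpha F_\alpha(x)=\frac12\|x\|^2-\sum_{t=1}^HB_{z_t}(x).
\]
This function has three properties.

\emph{(i) Gap.} Since $0\le B_v\le6$, we have $F(0)-\inf F\le6H$.

\emph{(ii) Smoothness.} Each $\nabla^2B_v$ has universally bounded norm and acts on at most two adjacent blocks. At any point, at most two nodes per level contribute. The terms from even levels act on disjoint blocks, as do those from odd levels. The coefficients are at most $N/r$ in magnitude. Hence, for a universal $C_0\ge1$, the gradient of $F$ is $C_0$-Lipschitz and that of each $F_\alpha$ is $C_0N/r$-Lipschitz.

\emph{(iii) If $\|\nabla F(x)\|\le1/4$, then $x$ probes $z_H$.} We show by induction that the gate of every $z_t$ equals $1$. This holds for $t=1$. If it holds for some $t<H$, then with $u=u_{z_t}$,
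\[
\nabla_{x_t}F(x)=x_t-\phi'(\langle u,x_t\rangle)u+\eta(x_t-u),
\quad
\eta=-2\chi'(\|x_t-u\|^2)\,\phi(\langle u_{z_{t+1}},x_{t+1}\rangle)\ge0 .
\]
It follows that $(1+\eta)\|x_t\|\le\frac14+1+\eta$, so $\|x_t\|\le5/4$ and $\phi'(\langle u,x_t\rangle)=1$. Therefore $(1+\eta)\|x_t-u\|\le1/4$, and the next gate equals $1$.

Now set
\[
\mu=\frac L{C_0}\min\Big\{1,\frac{\kappa r}N\Big\},\qquad
H=\Big\lfloor\frac{\mu\Delta}{96\epsilon^2}\Big\rfloor,\qquad
f_\alpha(x)=\frac{16\epsilon^2}\mu F_\alpha\Big(\frac{\mu x}{4\epsilon}\Big).
\]
If $H\ge2$, then by (i) and (ii) this instance belongs to the class of the theorem. Also $\|\nabla f\|\le\epsilon$ corresponds to $\|\nabla F\|\le1/4$. We continue in the unscaled coordinates.

\paragraph{Step 3: tapes.}
A call $(\alpha,x)$ depends only on the entries $\omega_{v,\alpha}$ of the nodes probed by $x$. Given $z$, the tables are independent and exchangeable. The joint law of $z$ and the transcript is therefore unchanged by the following rule. Each node $v$ has a \emph{tape} with the law of $\omega_v$, and the $k$th distinct sample index that probes $v$ receives the $k$th symbol of the tape. Since $F$ depends only on $z$, failure is an event determined by $z$ and the tapes. We may thus evaluate it under other laws for the tapes.

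\paragraph{Step 4: the path cannot be found quickly.}
Put $\nu=2^{-16}$ and $w=\lfloor\nu N/80\rfloor\ge1$. Let $\Pi'$ be a law with the same support as $\Pi_r$ such that
\begin{equation}\label{eq:tv}
\TV(\Pi_0^k,\Pi'^k)\le6\sqrt{k/N}\qquad\text{for all }k\le N/4 .
\end{equation}
\textbf{Claim.} \emph{If the tapes on the path have law $\Pi'$ and $Q+N<wH/2$, then the algorithm fails with probability at least $1/2$.}

Independently for every node $v$, and independently of $z$, draw a pair $\xi_v\sim\Pi_0$, $\xi_v'\sim\Pi'$ coupled by Lemma~\ref{lem:couple}. Let $A_v$ be the length of their longest common prefix. We have $A_v<N$, because the two strings have different sums.

Extend the algorithm so that, after producing its output, it queries that point forever. For $0\le a\le H$, let $\Rc_a$ be the sequence of calls and answers obtained with the tapes $\xi'_v$ at $z_1,\dots,z_a$ and $\xi_v$ elsewhere. The run of interest is $\Rc_H$. The run $\Rc_a$ depends on $z$ only through $z_a$.

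We define a finite prefix $\Lc_a$ of $\Rc_a$ recursively. Let $\Lc_0$ be empty. For $a<H$, let the \emph{block} $\Bc_a$ consist of the $w$ calls that follow $\Lc_a$ in $\Rc_a$. Let $\Lc_{a+1}$ be the longest prefix of the concatenation $\Lc_a\Bc_a$ in which at most $A_{z_{a+1}}$ calls probe $z_{a+1}$. These calls read only symbols on which the two tapes of $z_{a+1}$ agree. So $\Lc_{a+1}$ is indeed a prefix of $\Rc_{a+1}$. By induction:
\begin{itemize}
\item $\Lc_a$ and $\Bc_a$ are determined by the pairs of tapes and by $z_a$;
\item $\Lc_a$ is a concatenation of prefixes of $\Bc_0,\dots,\Bc_{a-1}$.
\end{itemize}

For $t>a$, let $Y_{a,t}$ be the number of calls in $\Bc_0,\dots,\Bc_a$ that probe $z_t$. Given the pairs of tapes and $z_{a'}$, the node $z_t$ is uniform among $2^{t-a'}$ nodes, and a call probes at most two of them. Hence
\[
\E Y_{a,a+j}\le\sum_{a'\le a}w\,2^{1+a'-a-j}\le4w2^{-j}.
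\]
Call the block $\Bc_a$ \emph{kept} if $Y_{a,t}\le A_{z_t}$ for all $a<t\le H$. With $k_j=\lfloor\nu N2^{-j/2}\rfloor$, Markov's inequality and~\eqref{eq:tv} give
\begin{align*}
\Pr(\Bc_a\text{ is not kept})
&\le\sum_{j=1}^{H-a}\Big[\Pr(Y_{a,a+j}\ge k_j+1)+\Pr(A_{z_{a+j}}<k_j)\Big]\\
&\le\sum_{j\ge1}\Big[\frac{4w}{\nu N}2^{-j/2}+6\sqrt\nu\,2^{-j/4}\Big]
\le\frac{10w}{\nu N}+32\sqrt\nu\le\frac14 .
\end{align*}
So with probability at least $1/2$, at least $H/2$ of the $H$ blocks are kept.

If $\Bc_a$ is kept, then $\Lc_a\Bc_a$ contains at most $A_{z_t}$ probes of $z_t$ for every $t>a$. By induction on $t$, it is a prefix of every later $\Lc_t$. Each kept block therefore contributes $w$ separate calls to $\Lc_H$, and $|\Lc_H|\ge wH/2$ with probability at least $1/2$.

On the other hand, suppose that $\Rc_H$ succeeds. By (iii), every call after the first $Q$ probes $z_H$. But $\Lc_H$ contains at most $A_{z_H}<N$ such calls. Thus $|\Lc_H|\le Q+N<wH/2$, which proves the claim.

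\paragraph{Step 5: choice of the bias.}
We show below, for two choices of $r$, that $Q+N\ge wH/2$. This is trivial if $H<2$. Together with~\eqref{eq:N} and $w=\Omega(N)$, it implies
\begin{equation}\label{eq:r}
Q=\Omega\big(N(H+1)\big)=\Omega\big(K\min\{N,\kappa r\}\big).
\end{equation}

First take $r=\lceil\sqrt N\rceil$. By Lemma~\ref{lem:bias}, the true law $\Pi'=\Pi_r$ satisfies~\eqref{eq:tv}. Since $\delta<1/2$, the claim gives $Q+N\ge wH/2$. Hence
\begin{equation}\label{eq:second}
Q=\Omega\big(\min\{NK,\kappa\sqrt NK\}\big).
\end{equation}

Next put $r_*=(N^2\ell/(\kappa K))^{1/3}$, so that $\kappa Kr_*=(\kappa NK)^{2/3}\ell^{1/3}$. If $r_*\le\sqrt N$, then \eqref{eq:N} and~\eqref{eq:second} already prove the theorem. Otherwise take $r=\lfloor\min\{r_*,N/8\}\rfloor$. Define $\Pi'$ by drawing the first $\lfloor N/4\rfloor$ symbols from $\Pi_0$ and the rest from the conditional law under $\Pi_r$. Then~\eqref{eq:tv} holds with left side zero, and Lemma~\ref{lem:bias} gives $\KL(\Pi'\|\Pi_r)\le5r^2/N$.

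Suppose that $Q+N<wH/2$. Let $\pi'$ and $\pi$ be the failure probabilities when the tapes on the path have law $\Pi'$ and $\Pi_r$, respectively. The claim gives $\pi'\ge1/2$. Given $z$, the two experiments differ in only $H$ independent tapes. The data-processing inequality therefore gives
\[
\pi'\ln\frac1\pi-\ln2\le\KL\big(\mathrm{Ber}(\pi')\,\|\,\mathrm{Ber}(\pi)\big)\le\frac{5Hr^2}N .
\]
Since $H\le\kappa Kr/(96N)$ and $r\le r_*$, we have $10Hr^2/N\le10\ell/96<\ell/2$. Consequently
\[
\pi\ge\tfrac14\exp(-10Hr^2/N)>\tfrac14\sqrt\delta\ge\delta ,
\]
contrary to the assumed confidence. So~\eqref{eq:r} holds for this $r$ as well, and
\[
Q=\Omega\big(\min\{NK,\ (\kappa NK)^{2/3}\ell^{1/3}\}\big).
\]
Combining this with~\eqref{eq:N} and~\eqref{eq:second} gives $Q=\Omega(Q^*(\delta))$. \qed

\end{document}
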